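# Self-generated replica symmetry breaking in supercooled vectorial Ising models with bounded potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$-component Ising spins with non-linear $p$-body interactions on random tree-like lattices of mean connectivity $\alpha M$, taken $p$-partite when $p$ is odd. The thermodynamic limit is followed by $M\to\infty$. Yoshino predicted with replicas that the supercooled phase of this model has the same free energy with and without quenched disorder.

We prove this for every bounded, piecewise continuous potential, at all temperatures and with unrestricted replica symmetry breaking. Supercooled states are defined as symmetric states that are stable under small changes of the underlying randomness. The formula also bounds from below the free entropy of all non-crystalline configurations, and locates their glass transition exactly. For couplings with fair random signs it gives the equilibrium free entropy.

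For the step potential with $p\ge3$ and gap parameter $\delta\ge0$, the lower bound is attained at every temperature. The disorder-free model then has a free entropy of random energy type at finite $p$, and an explicit jamming point.

## 1 Introduction

A glass-forming liquid has no random couplings, yet its mean-field theory is that of a spin glass. Spin models of this self-generated randomness go back to [1–3]. Yoshino [4] introduced a large family of them, with $M$-component spins and an arbitrary potential. His replica calculation gives one free-energy functional for both uniform and random couplings. It assumes that crystalline order is absent and that the overlap is uniform across the lattice.

Rigorous results cover the borders of this picture. For a linear potential the components decouple, and random graphs and hypergraphs of large degree were compared with Gaussian spin glasses in [5,6]. The case $p=1$ with Gaussian couplings is the perceptron, whose free energy was recently determined [7,8]. At fixed $M$, Panchenko's theorem [9] gives a lower bound on the unrestricted free entropy by an infimum over hierarchical cavity laws, which may be crystalline. To our knowledge, Yoshino's formula has not been proved for any non-linear potential in the glass phase with $p\ge2$, even with random couplings.

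Here we prove it for Ising spins and all bounded, piecewise continuous potentials (Theorem 1). For uniform couplings this requires a definition of supercooling, which we supply. We also go beyond [4] in one respect. There the random energy model arises for a linear potential as $p\to\infty$. We show that for the step potential with $\delta\ge0$, its thermodynamics is exact for every $p\ge3$ (Theorem 2).

The proof exchanges external fields for interactions in small batches while controlling relative entropies. It uses neither ultrametricity nor a cavity computation. Its one deep input is a concavity theorem of Chen, Issa and Mourrat [10]. We borrow several ideas:

- quiet planting [11] and pinning [12,13];
- the variational form of Parisi's recursion [14];
- finely graded hierarchical fields [15], chosen adaptively [16];
- the deduction of symmetric order parameters from concentration [17].

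Our notion of stability is modelled on concentration properties in Ornstein theory; see [18].

Section 2 defines the model and states the results. Section 3 collects tools, and Section 4 shows how Gaussian randomness is generated. Section 5 evaluates the free energy. Sections 6 and 7 treat the glass transition and the hardcore potential. Two technical proofs are in the appendices.

## 2 Vectorial spin model

### 2.1 Generic model

Fix $p\ge2$ and $\alpha>0$. Put $\gamma=\alpha/p$ and $n=NM$, where $N$ is a multiple of $p2^M$. A configuration is an array of signs $S=(S_a)$, with entries $a=(i,\mu)$, $i\le N$, $\mu\le M$. The sublattices $\Lambda_1,\dots,\Lambda_p$ are either

- a partition of the sites into equal parts (any $p$), or
- all equal to the whole set of sites (even $p$).

A random interaction $e=(i_1,\dots,i_p,X)$ consists of independent uniform sites $i_l\in\Lambda_l$ and independent signs $X^1,\dots,X^M$ of mean $\rho\in[0,1]$. The **disorder-free model** is $\rho=1$, and the **spin glass** is $\rho=0$. We write $\operatorname{av}$ for the average over $e$. For an array $\sigma$, set

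$$
y_e(\sigma)=\frac1{\sqrt M}\sum_\mu X^\mu\sigma_{i_1\mu}\cdots\sigma_{i_p\mu},\qquad u(y)=-\beta V(\delta-y).
$$

Throughout, $V$ is bounded and has finitely many discontinuities. The lattice consists of $\lfloor\gamma n\rfloor$ independent interactions, and $Z=\sum_S\exp\sum_eu(y_e(S))$.

Call $S$ *balanced* if all $2^M$ spin vectors occur equally often on each sublattice. This says that every sublattice magnetization vanishes, including those of products of components. Let $Z_0$ be the sum restricted to balanced $S$. With $z$ standard Gaussian, define

$$
\phi=\tfrac1n\mathbb E\ln Z,\qquad \phi_0=\tfrac1n\mathbb E\ln Z_0,\qquad \phi_{\rm liq}=\ln2+\gamma\ln\mathbb Ee^{u(z)}.
$$

Limits are taken as $N\to\infty$ and then $M\to\infty$. Thus $\overline\lim=\limsup_M\limsup_N$, and similarly for $\underline\lim$ and $o(\cdot)$. Jensen's inequality gives $\overline\lim\,\phi_0\le\phi_{\rm liq}$.

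### 2.2 Supercooled states

We define the supercooled branch by restricting Gibbs' variational principle.

A *state* is a joint law of a uniform configuration $S$ and data $\mathcal D=(e_l,B_l)_{l\le L}$. The bit $B_l\in\{0,1\}$ says whether the candidate interaction $e_l$ belongs to the lattice. Under the *reference law*, the $e_l$ are independent random interactions and the $B_l$ are independent Bernoulli($\kappa$) variables. Here $\kappa\in(0,1]$ is fixed and $\kappa L=\gamma n+O(1)$.

Write $K(\mathcal D\mid\mathcal O)$ for the mean relative entropy, with respect to the reference law, of the law of $\mathcal D$ given $\mathcal O$. Entropy and mutual information are denoted by $H$ and $I$. The free entropy and the *defect* of a state are

$$
\Phi=\tfrac1n\big[\mathbb E\mathcal H+H(S\mid\mathcal D)\big],\qquad d=\tfrac1nK(\mathcal D),\qquad\text{where }\ \mathcal H=\sum_lB_lu(y_{e_l}(S)).
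$$

A state with $d=0$ is a rule for choosing spins on the random lattice.

A law is *symmetric* if it is invariant under the following operations:

- permutations of the sites within a sublattice;
- the cyclic shift of the sublattices;
- permutations of the components;
- the flip of one component on $\Lambda_1\cup\Lambda_2$.

Let $\omega$ be a family of $O(n)$ independent variables, and let $A(\omega)$ be an array of $O(n)$ bounded entries. We call $A$ *stable* if, for any coupling of two copies $\omega,\omega'$ that differ in $o(n)$ coordinates on average,

$$
\mathbb E\sum_a|A_a(\omega)-A_a(\omega')|=o(n).
$$

In this definition and in Lemma 2, $o(\cdot)$ refers to any sequence of sizes with $N\to\infty$, and $M$ may stay fixed.

A family of states indexed by $(N,M)$ is **supercooled** if it is symmetric and $B$ is a stable function of independent variables that include all $S_a$ and $e_l$. Stability makes observables self-averaging, so it excludes symmetric mixtures of crystals. Put

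$$
\phi_{\rm sc}=\lim_{\zeta\downarrow0}\ \sup_{\text{supercooled}}\ \overline\lim\,(\Phi-d/\zeta).
$$

### 2.3 The replica functional

A *path* is a bounded nondecreasing function $[0,1)\to[0,\infty)$. Take a grid $0<\zeta_1<\dots<\zeta_{J+1}=1$. Consider a path $\lambda\le1$ equal to $\lambda_0=0$ on $[0,\zeta_1)$ and to $\lambda_j$ on $[\zeta_j,\zeta_{j+1})$, and put $\lambda_{J+1}=1$. Parisi's recursion is

$$
f_{J+1}=u,\qquad f_{j-1}(y)=\zeta_j^{-1}\ln\mathbb E\exp\Big[\zeta_jf_j\big(y+\sqrt{\lambda_j-\lambda_{j-1}}\,z\big)\Big]. \tag{1}
$$

Set $\mathcal E(\lambda)=f_0(0)$. For a step path $h$, run the same recursion from $f_J=\ln\cosh$ and set $\ell(h)=f_0(0)-h_J/2$. Both functionals extend to general paths by continuity in $L^1$. Define

$$
\mathcal S(q)=\sup_h\Big[\ell(h)+\tfrac12\int_0^1hq\Big],\qquad
\mathcal P=\ln2+\inf_{q\le1}\big[\mathcal S(q)+\gamma\,\mathcal E(q^p)\big]. \tag{2}
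$$

The two terms are the entropic and interaction parts of Yoshino's functional. The choice $q=0$ gives $\mathcal P\le\phi_{\rm liq}$.

### 2.4 Main results

**Theorem 1.** *In the model of Section 2.1, for all $\alpha,\beta>0$ and all $\delta$:*

**(a)** *$\phi_{\rm sc}=\mathcal P$ for every $\rho\in[0,1]$.*

**(b)** *For every $\rho$, $\underline\lim\,\phi_0\ge\mathcal P$. If $\mathcal P=\phi_{\rm liq}$, then $\lim\phi_0=\phi_{\rm liq}$. If $\mathcal P<\phi_{\rm liq}$, then $\overline\lim\,\phi_0<\phi_{\rm liq}$.*

**(c)** *For $\rho=0$, $\lim\phi=\lim\phi_0=\mathcal P$.*

**Theorem 2.** *Let $V(r)=\mathbf 1_{r<0}$, $p\ge3$ and $\delta\ge0$. For every $\rho\in[0,1]$,*

$$
\lim\phi_0=\mathcal P=\beta\min_{0<b\le\beta}\frac{\phi_{\rm liq}(b)}b .
$$

*The expected least number of negative gaps $\delta-y_e(S)$ over balanced $S$ is $o(n)$ if and only if*

$$
\alpha\le\alpha_{\rm j}=\frac{p\ln2}{-\ln\mathcal N(\delta)},
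$$

*where $\mathcal N$ is the Gaussian distribution function. In particular, $\alpha_{\rm j}=p$ at $\delta=0$.*

The statements about $\phi$ and $\phi_0$ also hold at fixed connectivity $\alpha M$. Indeed, reassigning surplus incidences at random produces the configuration model and changes $O(N\sqrt M)=o(n)$ interactions on average.

## 3 Preliminaries

We repeatedly use the entropy inequality

$$
\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f. \tag{3}
$$

Until Section 5.3, we assume that $u$ has bounded derivatives up to order three.

### 3.1 Parisi's recursion

The function $\ell$ is Lipschitz in $L^1$, nonincreasing and **concave**. These are Propositions 2.1, 2.5 and 2.2 of [10], in whose notation $\ell(h)=-\psi_\circ(h/2)$.

Put $\theta_j=1/\zeta_j-1/\zeta_{j+1}$ for $j\le J$, and $\theta_{J+1}=1$. With $y_0=0$, define

$$
W_j(y)=\exp\sum_{k\le j}\zeta_k\big[f_k(y_k)-f_{k-1}(y_{k-1})\big].
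$$

If $g$ is the Gaussian walk with $\mathbb Eg_j^2=\lambda_j$, then $W_j(g)$ is a martingale of mean one. Since $\sum_{j\ge k}\theta_j=1/\zeta_k$,

$$
\sum_{j=1}^{J+1}\theta_j\ln W_j(y)=u(y_{J+1})-\mathcal E(\lambda). \tag{4}
$$

Summation by parts, with $\zeta_0=0$, gives

$$
\ln W_j=\zeta_jf_j(y_j)-\sum_{k<j}(\zeta_{k+1}-\zeta_k)f_k(y_k). \tag{5}
$$

Thus $|\ln W_j|\le2\sup|u|$. Each $f_j'$ is an average of $u'$ against a density of the form (5). Differentiating again shows that the first three derivatives of $f_j$ are bounded, uniformly in the grid and the path.

Gaussian integration by parts gives

$$
\partial_{\lambda_j}\mathcal E=-\tfrac12(\zeta_{j+1}-\zeta_j)\,\mathbb E\big[W_j(g)f_j'(g_j)^2\big].
$$

The expectation is nondecreasing in $j$, because $f_j'(g_j)$ is a martingale under the density $W_{J+1}$. A nondecreasing weight is a mixture of indicators of intervals $[x,1]$. Hence

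$$
\mathcal E(\lambda)-\mathcal E(\lambda')\le\tfrac12\sup|u'|^2\ \sup_{x\in[0,1]}\int_x^1(\lambda'-\lambda). \tag{6}
$$

### 3.2 Pinning and stability

For a random array $A=(A_a)_{a\in\mathcal A}$, write $\|A\|^2=|\mathcal A|^{-1}\sum_a\mathbb E|A_a|^2$. Suppose its entries take values in a fixed finite subset of a Euclidean unit ball. Reveal each entry at an independent exponential time of mean one. The *pins* $\mathcal R_s$ are the entries revealed by time $s$.

**Lemma 1.** *Let $Q(\mathcal O)=\|\mathbb E[A\mid\mathcal O]\|^2$. If the clocks are independent of $(A,\mathcal O,U)$, then*

$$
Q(\mathcal O,U)\le Q(\mathcal O,\mathcal R_\epsilon)+\frac{2I(A;U\mid\mathcal O)}{\epsilon|\mathcal A|}.
$$

*Proof.* By the chain rule,

$$
\int_0^\epsilon\sum_aI(A_a;U\mid\mathcal O,\mathcal R_s)\,ds=I(\mathcal R_\epsilon;U\mid\mathcal O)\le I(A;U\mid\mathcal O).
$$

Choose $s$ at which the integrand is at most its mean. Pinsker's inequality bounds $Q(\mathcal O,U,\mathcal R_s)-Q(\mathcal O,\mathcal R_s)$ by the stated error. Finally, $Q$ increases with information. ∎

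Call an observation *regular* if it consists of a fixed subfamily of $\omega$ and a stable array with a fixed finite alphabet.

**Lemma 2.** *Let $A$ be stable.*

**(a)** *If $H(\Omega)=o(n)$, then $\mathbb E\sum_a|\mathbb E[A_a\mid\Omega]-\mathbb EA_a|=o(n)$.*

**(b)** *Suppose that $A$ has a fixed finite alphabet, $|\mathcal A|\asymp n$, and $\mathcal O$ is regular. Put $m(s)=\mathbb E[A\mid\mathcal O,\mathcal R_s]$. The average of $m(s)$ over a fixed interval is stable. Given $s_0>0$, one can also choose $s\le s_0$, depending on the size, so that $m(s)$ is stable.*

**(c)** *If the $U_a$ are new uniform variables on $[0,1)$, then $(\lfloor A_a+U_a\rfloor)_a$ is stable.*

**(d)** *Let $\sigma^1,\dots,\sigma^k$ be stable arrays with a fixed finite alphabet in $[-1,1]$ and $\mathbb E\|\sigma^j\|_{\rm op}^2=O(N)$. If $F$ is bounded and Lipschitz, then $\big(F(y_{e_l}(\sigma^1),\dots,y_{e_l}(\sigma^k))\big)_l$ is stable.*

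The proof is in Appendix A. It uses the following bound for arrays with entries in $[-1,1]$, where $|\cdot|$ is the Euclidean norm:

$$
\operatorname{av}|y_e(\sigma)-y_e(\sigma')|^2\le C\,\frac{\|\sigma\|_{\rm op}^2+\|\sigma'\|_{\rm op}^2}{N}\,\frac{|\sigma-\sigma'|^2}{n}. \tag{7}
$$

To obtain (7), change the factors one site at a time, and in each term average first over one of the other sites.

## 4 Self-generated randomness

### 4.1 A hierarchy of magnetizations

Fix $\zeta\in(0,1)$ and a large $J$. Choose the grid with $\zeta_1=\zeta$ and $\theta_1=\dots=\theta_J=\theta=(1/\zeta-1)/J$. Then $\zeta_{j+1}-\zeta_j\le\theta$. Put $s_j=J^{j-J-1}$. Constants $C$ may depend on $u,p,\gamma,\zeta$, but not on $J$.

We enlarge the data by *fields*. A field is a sign $\xi$ attached to an entry $a$, with a variance $v$ and a level $j\le J$. Its reference law is fair, and it adds $\sqrt v\,\xi S_a-v/2$ to $\mathcal H$. The pairs $(e_l,B_l)$ have level 1.

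Let $\mathcal D_j$ be the data of level at most $j$. Using fresh pins on $S$, define

$$
\mathcal G=\mathbb E\mathcal H-\theta\sum_{j\le J}K(\mathcal D_j\mid\mathcal R_{s_j})-K(\mathcal D\mid S).
$$

The pins carry at most $n/J$ nats about $S$. So, when there are no fields,

$$
\big|\mathcal G/n+\ln2-(\Phi-d/\zeta)\big|\le C/J. \tag{8}
$$

Let $\mathcal F_j=(\mathcal D_j,\mathcal R_{s_j})$ and $\mathcal F_{J+1}=(\mathcal F_J,S)$. The magnetizations and overlaps are

$$
m^j=\mathbb E[S\mid\mathcal F_j],\qquad q_j=\|m^j\|^2 .
$$

The $q_j$ form a path $q$, with $q_{J+1}=1$. Put $\eta_j=(q_{j+1}-q_j+1/J)^{1/2}$ and $\eta_{J+1}=J^{-1/2}$. The increments of $q$ sum to at most one, so

$$
\sum_j\theta_j\eta_j^c\le CJ^{-c/2}\qquad(0<c\le1). \tag{9}
$$

Call $U$ *light at level $j$* if $I(\mathcal F_{J+1};U\mid\mathcal F_j)\le Cs_jn$.

**Lemma 3.** *If $U$ is light at level $j\le J$, then for all $k$,*

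$$
\|\mathbb E[m^k\mid\mathcal F_j,U]-m^{k\wedge j}\|\le C\eta_j .
$$

*Proof.* Only $k>j$ needs an argument. Draw $\tilde S$ from the law of $S$ given $\mathcal F_k$, conditionally independently of everything else. Then $(\tilde S,\mathcal F_j)$ has the law of $(S,\mathcal F_j)$. Moreover,

$$
\mathbb E[\tilde S\mid\mathcal F_j,U]=\mathbb E[m^k\mid\mathcal F_j,U],\qquad I(\tilde S;U\mid\mathcal F_j)\le Cs_jn .
$$

Lemma 1 with $\epsilon=(J-1)s_j$ bounds the squared norm of this conditional mean by $q_{j+1}+C/J$. Subtract $q_j$. ∎

We also need stable versions of the magnetizations. For $j\le J$, average $\mathbb E[S\mid\mathcal D_j,\mathcal R_s]$ over $s\in[s_j,2s_j]$. Round each entry to a multiple of $1/J$, independently and without bias, as in Lemma 2(c). Call the result $\sigma^j$, and put $\sigma^{J+1}=S$. Then

$$
\|\sigma^j-m^j\|\le2\eta_j,\qquad \mathbb E\|\sigma^j\|_{\rm op}^2+\mathbb E\|m^j\|_{\rm op}^2\le CN. \tag{10}
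$$

The second bound follows from Jensen's inequality and the standard estimate $\mathbb E\|A\|_{\rm op}^2\le C(N+M)$ for independent, centered, bounded entries. If the data are regular, each $\sigma^j$ is stable by Lemma 2(b,c).

We abbreviate $F(y_e(\sigma^1),\dots,y_e(\sigma^{J+1}))$ to $F(e)$.

### 4.2 Gaussian gaps

The cut norm of an array is $\|A\|_\square=n^{-1}\max\sum_{i,\mu}a_ib_\mu A_{i\mu}$, the maximum being over sign vectors $a,b$. Put $c_e(A)=M^{-1}\sum_\mu\prod_lA_{i_l\mu}$. For entries in $[-1,1]$, expanding the square and changing one factor at a time gives

$$
\operatorname{av}|c_e(A)-c_e(A')|^2\le C\|A-A'\|_\square. \tag{11}
$$

Suppose for the moment that the signs $X$ are fair. The covariance of $y_e(\sigma)$ and $y_e(\sigma')$ is then $c_e(\sigma\circ\sigma')$, where $\circ$ is the entrywise product. Lindeberg replacement and Gaussian interpolation give, for any centered Gaussian vector $g$,

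$$
|\mathbb E_XF(e)-\mathbb EF(g)|\le\sum_{k,k'}\sup|\partial_k\partial_{k'}F|\;\big|c_e(\sigma^k\circ\sigma^{k'})-\mathbb Eg_kg_{k'}\big|+\frac{C_F}{\sqrt M}. \tag{12}
$$

Let $\chi(w)=w\ln w-w+1$. We say that $F$ has *type $j$* if it is $W_j$, or $\chi(W_j)$, or, for $j=J+1$, the function $W_{J+1}u(y_{J+1})$. By (5), such a function satisfies

$$
\sum_{k'}\sup|\partial_k\partial_{k'}F|\le C(\theta+\mathbf 1_{k=j}+\mathbf 1_{k=J+1}). \tag{13}
$$

The next lemma says that the gaps behave as if the couplings were random.

**Lemma 4.** *Let $\rho\in[0,1]$, and let the data be regular and symmetric. Build $W_j$ and $g$ from the path $q^p$.*

**(a)** *If $F$ has type $j$, then $|\mathbb E\operatorname{av}F(e)-\mathbb EF(g)|\le C\eta_j^{1/2}+o(1)$.*

**(b)** *Let $U$ be regular, light at level $j\le J$, and jointly symmetric with the other variables. Then*

$$
\mathbb E\operatorname{av}\big(\mathbb E[W_{J+1}(e)-W_j(e)\mid\mathcal F_j,U]\big)^2\le C\eta_j^{1/2}+o(1).
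$$

*Proof.* **Step 1: the couplings may be taken fair.** Fix $M$. Regard $A_i=(\sigma^k_{i\mu})_{k,\mu}$ as one symbol of a finite alphabet, encoded by its indicator vector.

Add to $U$ pins on the $A_i$, at a time given by Lemma 2(b) and small enough that $U$ stays light. This can only increase the left side of (b). For (a), start from empty $U$ at level 1.

The conditional laws $\nu_i$ of $A_i$ given $(\mathcal F_j,U)$ now form a stable array. Apply Lemma 2(a), with $\Omega$ the indicator that the average of a Lipschitz function of the $\nu_i$ exceeds its mean. It follows that the empirical distribution of the $\nu_i$ on each sublattice concentrates around its mean as $N\to\infty$.

The time chosen in Appendix A satisfies (20). By Lemma 1, revealing $p-1$ further symbols then changes the $\nu_i$ by $o(1)$ on average. So the conditional law of $(A_{i_1},\dots,A_{i_p})$ is asymptotically $\nu_{i_1}\otimes\dots\otimes\nu_{i_p}$.

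Both expectations in the lemma are therefore, asymptotically, integrals against the product of the mean empirical distributions. The distribution on $\Lambda_1$ is invariant under flips of components. Flipping a component at $i_1$ has the same effect as flipping that component of $X$. Hence the integrals do not depend on $X$, and we may take $X$ fair.

**Step 2: one replica.** Now let $M\to\infty$. The maximizing signs in a cut norm carry at most $N+M=o(n)$ bits. By Lemma 2(a), $\sigma^k\circ\sigma^{k'}$ is within $o(1)$ of its mean in expected cut norm. Symmetry and (10) give

$$
\mathbb E\|\sigma^k\circ\sigma^{k'}-q_{k\wedge k'}\|_\square\le C(\eta_k+\eta_{k'})+o(1). \tag{14}
$$

Part (a) follows from (9) and (11)–(14).

**Step 3: two replicas.** Let $(\tilde\sigma^k)_k$ be a conditionally independent copy of $(\sigma^k)_k$ given $(\mathcal F_j,U)$. Appending this copy and a pair of maximizing sign vectors to $U$ leaves it light. Lemma 3 and (10) therefore give

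$$
\mathbb E\|(\sigma^k-m^{k\wedge j})\circ\tilde\sigma^{k'}\|_\square\le C(\eta_j+\eta_k).
$$

Replace the second factor in the same way, and use (10) and (14). This yields

$$
\mathbb E\|\sigma^k\circ\tilde\sigma^{k'}-q_{k\wedge k'\wedge j}\|_\square\le C(\eta_j+\eta_k+\eta_{k'})+o(1).
$$

The numbers $q^p_{k\wedge k'\wedge j}$ are the covariances of two Gaussian walks that agree up to level $j$ and are then independent. For these walks, the product of the two values of $W_{J+1}-W_j$ has mean zero. This product also satisfies (13), so (11) and (12) prove (b). ∎

## 5 Evaluation of the free energy

Both bounds use $T$ rounds, with $T$ large compared with $J$. We begin with the system at the far end of these rounds.

**Lemma 5.** *Suppose the data consist only of fields, each of variance $O(1/T)$, with bounded total variance at each entry. Let $h_a$ be the path whose $j$th value is the total variance at $a$ of the fields of level at most $j$. Then*

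$$
\mathcal G\le\sum_a\ell(h_a)+\epsilon_Tn,
$$

*where $\epsilon_T\to0$ as $T\to\infty$ at fixed $J$. If all entries carry the same variances, some regular symmetric law has $\mathcal G/n\ge\ell(h)-\epsilon_T-C/J$.*

*Proof.* At one entry, run (1) with the fields of level $j$ in place of the $j$th Gaussian increment. Use the fair sign $S_a$ at level $J+1$, and the terminal function $S_a\sum\sqrt v\,\xi$. By the central limit theorem, $f_0-\frac12\sum v$ is within $\epsilon_T$ of $\ell(h_a)$.

Identity (4) still holds for the resulting densities $W_j$. Drop the pins, and apply (3) at each level with the test function $\sum_a\ln W_j$. This gives the upper bound.

For the lower bound, make the entries independent with density $W_{J+1}$. Then (3) is an equality at each level, and the pins cost at most $Cn/J$. The fields at $a$ equal $S_a$ times an independent vector, so they are stable. ∎

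### 5.1 Replacing fields by interactions

Let $\mathcal P_\zeta\ge\mathcal P$ be defined by (2), with the infimum restricted to paths that vanish on $[0,\zeta)$.

**Proposition 6.** *For all $\zeta\in(0,1)$ and $\varepsilon>0$, some supercooled family satisfies $\underline\lim(\Phi-d/\zeta)\ge\mathcal P_\zeta-\varepsilon$.*

*Proof.* Fix $R$, and let $\mathcal K$ be the compact convex set of paths on our grid that are bounded by $R$. Take $h^1,\dots,h^T\in\mathcal K$, to be chosen below.

Start from the law of Lemma 5 with $T$ groups of fields. At each entry and each level $j$, group $t$ has one field of variance $(h^t_j-h^t_{j-1})/T$. By concavity of $\ell$,

$$
\mathcal G/n\ge\frac1T\sum_t\ell(h^t)-\epsilon_T-C/J. \tag{15}
$$

In round $t$ we delete group $t$ and add a batch of interactions. The objects of Section 4.1 are formed after the deletion, and we denote their overlap path by $q^t$.

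**Deleting the fields.** Consider the deleted vector $\xi$ of level $j$ and variance $v$. Put $b^k=\mathbb E[\xi\mid\mathcal F_k]$ for $k\ge j$. Write $\Delta b^k$ and $\Delta m^k$ for martingale increments, with $\Delta b^j=b^j$ and $\Delta m^j=m^j$.

The relative entropy of a vector of signs is at least half the squared length of its mean. By the chain rule, the contribution of $\xi$ to $\mathcal G/n$ was therefore at most

$$
-\frac v2+\sum_{k\ge j}\Big[\sqrt v\,\|\Delta b^k\|\,\|\Delta m^k\|-\frac{\|\Delta b^k\|^2}{2\zeta_k}\Big]
\le\frac v2\Big[\sum_{k\ge j}\zeta_k\|\Delta m^k\|^2-1\Big]=-\frac v2\int_{\zeta_j}^1q^t .
$$

Summing over $j$, the deletion raises $\mathcal G/n$ by at least $\frac1{2T}\int h^tq^t$.

**Adding the interactions.** Put $\kappa=1/T$ and draw $\lfloor\gamma n\rfloor$ new candidates. Keep a candidate $e$ with probability $\kappa W_{J+1}(e)$, where $W$ is built from $(q^t)^p$. The data remain symmetric. They remain regular by Lemma 2(c,d).

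Let $U$ consist of the new batch and the fresh pins used to evaluate the new $\mathcal G$ at level $j$. The new bits have entropy $O(n\ln T/T)$. So $U$ is light when $T$ is large.

Reveal the new pairs one at a time. Each candidate is independent of the past and of the $\sigma^k$. For bounded $w$, the relative entropy of Bernoulli($\kappa w$) with respect to Bernoulli($\kappa$) is at most $\kappa\chi(w)+C\kappa^2$. By convexity, the relative entropy at level $j\le J$ grows by at most

$$
\frac{\gamma n}T\Big[\mathbb E\operatorname{av}\chi\big(\mathbb E[W_{J+1}(e)\mid\mathcal F_j,U]\big)+\frac CT\Big]
\le\frac{\gamma n}T\Big[\mathbb E\chi(W_j(g))+C\eta_j^{1/4}+\frac CT+o(1)\Big].
$$

Here we replaced $W_{J+1}$ by $W_j$ using Lemma 4(b), and then applied Jensen's inequality and Lemma 4(a). At level $J+1$ the same bound holds without the replacement.

By Lemma 4(a), $\mathbb E\mathcal H$ grows by at least $\frac{\gamma n}T[\mathbb EW_{J+1}(g)u(g_{J+1})-CJ^{-1/4}-o(1)]$. Also $\mathbb E\chi(W_j(g))=\mathbb EW_{J+1}(g)\ln W_j(g)$. Thus (4) and (9) show that the batch raises $\mathcal G/n$ by at least

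$$
\frac\gamma T\big[\mathcal E((q^t)^p)-CJ^{-1/8}-C/T-o(1)\big].
$$

**Choosing the fields.** At fixed $N$ and $M$, the law of $(S,\mathcal D)$ in each round lives on a finite set, with a support independent of $(h^t)$. Induction over the rounds shows that $(q^t)_{t\le T}$ depends continuously on $(h^t)_{t\le T}$.

The maximizers of $\ell(h)+\frac12\int hq^t$ over $h\in\mathcal K$ form a nonempty convex set, and their graph is closed. By Kakutani's fixed point theorem, we can choose $(h^t)$ so that every $h^t$ is such a maximizer. All constants above are uniform in this choice.

Let $\mathcal S_R$ be $\mathcal S$ with the supremum restricted to $h\le R$. Rounding $h$ down to the grid does not decrease $\ell$, and lowers $\int hq^t$ by at most $R\theta$. Adding all the gains to (15), the final state satisfies

$$
\frac{\mathcal G}n\ge\frac1T\sum_t\big[\mathcal S_R(q^t)+\gamma\mathcal E((q^t)^p)\big]-R\theta-CJ^{-1/8}-\frac CT-\epsilon_T-o(1).
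$$

It has no fields, so it is supercooled and (8) applies.

The paths $q\le1$ that vanish on $[0,\zeta)$ form a compact subset of $L^1$. On it, the continuous functions $\mathcal S_R(q)+\gamma\mathcal E(q^p)$ increase with $R$. Their minima therefore tend to $\mathcal P_\zeta-\ln2$. Take $R$, then $J$, then $T$ large. ∎

### 5.2 Replacing interactions by fields

**Proposition 7.** *Given $\varepsilon>0$, for all small enough $\zeta$, every supercooled family satisfies $\overline\lim(\Phi-d/\zeta)\le\mathcal P+\varepsilon$. If $\rho=0$, this holds for every family of states.*

*Proof.* Fix a path $q^*\le1$, and split the pairs $(e_l,B_l)$ into $T$ batches of nearly equal size. In each round we delete one batch and add one field per entry. The objects of Section 4.1 are again formed after the deletion.

**Local overlaps.** For a supercooled family, let $\Omega$ be constant.

For a general family we use the weak regularity lemma [19]. It implies that the arrays with entries in $[-1,1]$ have a $1/J$-net in cut norm of size $e^{C_J(N+M)}$. Let $\Omega$ list nearest net points to all the arrays $\sigma^k\circ\sigma^{k'}$. Then $H(\Omega)=o(n)$.

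In both cases put

$$
\hat m^k=\mathbb E[S\mid\mathcal F_k,\Omega],\qquad q_{a,k}=\mathbb E[(\hat m^k_a)^2\mid\Omega],\qquad \lambda_e=\frac1M\sum_\mu\prod_lq_{(i_l,\mu)}.
$$

Each $q_a$ and each $\lambda_e$ is a path. Lemma 3 gives $\|\hat m^k-m^k\|\le C\eta_k$. Hence (14) holds with the array $(q_{a,k\wedge k'})_a$ in place of $q_{k\wedge k'}$.

**Deleting the batch.** Build $W_j$ from $\lambda_e$, and define

$$
F_j(e)=e^{\zeta\mathcal E(\lambda_e)}\,W_j\big(y_e(m^1),\dots,y_e(m^j)\big).
$$

This function is determined by $(\mathcal F_j,\Omega)$. By (4), $\sum_j\theta_j\ln F_j(e)=u(y_e(S))$. We also have

$$
\mathbb E\operatorname{av}F_j\le\mathbb E\operatorname{av}e^{\zeta\mathcal E(\lambda_e)}+C\eta_j^{1/2}+o(1).
$$

To see this, replace $m^k$ by $\sigma^k$ using (7) and (10). Then apply Lemma 4(a) in the supercooled case, or (11)–(13) when $\rho=0$.

By (3),

$$
K(\text{batch}\mid\mathcal F_j)+H(\Omega)\ge\mathbb E\sum_{\rm batch}B_l\ln F_j(e_l)-\frac{\gamma n}T\big(\mathbb E\operatorname{av}F_j-1\big)-O(1).
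$$

Sum over $j$ with weights $\theta_j$. The deletion lowers $\mathcal G/n$ by at most

$$
\frac\gamma T\big[\mathbb E\operatorname{av}\mathcal E(\lambda_e)+C_0\zeta+CJ^{-1/4}\big]+o(1), \tag{16}
$$

where $C_0$ depends only on $\sup|u|$. From now on we include $\Omega$ in every conditioning. This lowers $\mathcal G$ by $o(n)$.

Let $D_a=\sup_x\int_x^1(q^*-q_a)$. Telescope $(q^*)^p-\prod_lq_{(i_l,\mu)}$. Each term is $q^*-q_a$ times a nondecreasing function with values in $[0,1]$. So (6) gives

$$
\operatorname{av}\mathcal E(\lambda_e)\le\mathcal E((q^*)^p)+\frac{p\sup|u'|^2}{2n}\sum_aD_a. \tag{17}
$$

**Adding the fields.** Put $v=\gamma p\sup|u'|^2/T$. Choose levels $j_a\le J$ with

$$
\int_{\zeta_{j_a}}^1(q^*-q_a)\ge D_a-\zeta-\theta .
$$

In the supercooled case, take the same level for all $a$. Add conditionally independent fields $\xi_a$ of level $j_a$, variance $v$, and mean $\sqrt v\,b_a$, where

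$$
b_a=S_a-\sum_{k=j_a}^J(\zeta_{k+1}-\zeta_k)\sigma^k_a .
$$

This preserves symmetry and regularity.

Let $\hat b_a$ be the same expression with $\hat m^k$ in place of $\sigma^k$. Then $\|b-\hat b\|\le CJ^{-1/2}$. Also $\hat b_a=\sum_{k\ge j_a}\zeta_k\Delta\hat m^k_a$, with $\Delta\hat m^{j_a}_a=\hat m^{j_a}_a$. Orthogonality of the increments gives, conditionally on $\Omega$,

$$
\mathbb E\,\hat b_aS_a=\sum_{k\ge j_a}\theta_k\,\mathbb E\big(\mathbb E[\hat b_a\mid\mathcal F_k,\Omega]\big)^2=1-\int_{\zeta_{j_a}}^1q_a. \tag{18}
$$

Let $U$ consist of $\Omega$, the new fields, and the fresh pins at level $k$. The fields carry $O(vn)$ nats, so $U$ is light for large $T$. A sign of mean $t$ has relative entropy at most $t^2/2+t^4$. By the chain rule and convexity, the relative entropy at level $k$ grows by at most

$$
\frac v2\,\mathbb E\sum_{a:\,j_a\le k}\big(\mathbb E[b_a\mid\mathcal F_k,U]\big)^2+Cv^2n .
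$$

By Lemma 3, we may replace this conditional mean by $\mathbb E[\hat b_a\mid\mathcal F_k,\Omega]$, at a cost $Cvn\eta_k$. At level $J+1$, the bound on $\|b-\hat b\|$ suffices. Thus (18) shows that the new fields change $\mathcal G$ by at least

$$
-\frac v2\,\mathbb E\sum_a\int_{\zeta_{j_a}}^1q_a-Cvn(J^{-1/2}+v).
$$

**Summing the rounds.** Let $h_a$ be the path of accumulated variances at $a$, and consider

$$
\mathcal G^*=\mathcal G+\tfrac12\,\mathbb E\sum_a\int h_aq^* .
$$

Up to the errors above, the new fields raise $\mathcal G^*$ by $\frac v2\mathbb E\sum_a(D_a-\zeta-\theta)$. By the choice of $v$, this cancels the contribution of the $D_a$ in (16) and (17).

After $T$ rounds only fields remain. Apply Lemma 5 conditionally on all the variables $\Omega$, which carry $o(n)$ nats about $S$. It gives $\mathcal G^*/n\le\mathcal S(q^*)+\epsilon_T+o(1)$. Use (8) for the initial state, and let $T\to\infty$ and then $J\to\infty$. We obtain

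$$
\overline\lim(\Phi-d/\zeta)\le\ln2+\mathcal S(q^*)+\gamma\mathcal E((q^*)^p)+C_1\zeta,
$$

where $C_1$ is independent of $\zeta$ and $q^*$. ∎

### 5.3 Potentials without smoothness

Choose uniformly bounded smooth $u_k$ with $\mathbb E|u-u_k|(z)\to0$. The variation of $\mathcal E$ with $u$ is an average against $W_{J+1}$, which is bounded. So the functionals $\mathcal E$ converge uniformly in the path.

By (3), $\mathbb E\mathcal H\le\frac12K(\mathcal D\mid S)+Cn$. Hence every state with $\Phi-d/\zeta$ bounded below has $K(\mathcal D\mid S)\le C'n$, uniformly in $\zeta$ and $k$. For such states, (3) gives for any $c>0$

$$
\frac1n\,\mathbb E\sum_lB_l|u-u_k|(y_{e_l}(S))\le\frac{C'+\gamma\,\mathbb E\big(e^{c|u-u_k|(z)}-1\big)}c+o(1).
$$

Let $k\to\infty$ and then $c\to\infty$. Propositions 6 and 7 therefore hold for all our potentials. Together they prove **Theorem 1(a)**.

## 6 The glass transition

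### 6.1 Balanced configurations

Take a supercooled family. At fixed $M$, changing $O(\sqrt N)$ sites on average makes $S$ balanced. Since the candidates are independent of $S$, this changes $\mathbb E\mathcal H$ and $H(S\mid\mathcal D)$ by $o(n)$. Gibbs' variational principle gives, for the lattice of the state,

$$
\mathbb E_{\rm state}\ln Z_0\ge n\Phi-o(n). \tag{19}
$$

Under the reference law, reveal the pairs one by one. The martingale increments of $\ln Z_0$ are bounded and have conditional variance $O(\kappa)$. So

$$
\ln\mathbb E\exp\big[\zeta(\ln Z_0-\mathbb E\ln Z_0)\big]\le C\zeta^2n,
$$

with $C$ independent of $\kappa$ and $\zeta$. By (3) and (19), $\phi_0\ge\Phi-d/\zeta-C\zeta-o(1)$. Proposition 6 now gives $\underline\lim\,\phi_0\ge\mathcal P$.

For $\rho=0$, draw $S$ from the Gibbs measure. Gauge invariance makes its marginal law uniform. This is a state with $\kappa=1$, $d=0$ and $\Phi=\phi$. Proposition 7 gives $\overline\lim\,\phi\le\mathcal P$, which proves **Theorem 1(c)**.

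It remains to treat $\mathcal P<\phi_{\rm liq}$ in part (b). Let $w$ be a positive, bounded, Lipschitz density, close to $e^u/\mathbb Ee^{u(z)}$ in Gaussian $L^1$. Keep each candidate with probability $\kappa w(y_e(S))$. This family is supercooled by Lemma 2.

As $\kappa$ and the approximation error tend to zero,

$$
\Phi-d=\ln2+\tfrac1n\big[\mathbb E\mathcal H-K(\mathcal D\mid S)\big]
$$

tends to $\phi_{\rm liq}$. Proposition 7 then forces $\underline\lim\,d\ge c$, for a constant $c>0$ independent of the approximation. By (19), $\mathbb E_{\rm state}\ln Z_0\ge n(\phi_{\rm liq}+c/2)$.

Let $\mathbb P^*$ be the law of the lattice biased by $Z_0/\mathbb EZ_0$. It is obtained by drawing a balanced $S$, and then independent interactions with density proportional to $e^{u(y_e(S))}$. It can be coupled to the lattice above so that an arbitrarily small fraction of the interactions differ.

The law of $Z_0$ given $S$ does not depend on $S$. Azuma's inequality therefore gives

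$$
\mathbb P^*\big(\ln Z_0\le n(\phi_{\rm liq}+c/4)\big)\le e^{-c'n}.
$$

Thus the unbiased expectation of $Z_0$ on this event is at most $e^{-c'n}\mathbb EZ_0$. Two applications of Markov's inequality give $Z_0\le e^{-c'n/2}\mathbb EZ_0$ with probability tending to one. This completes **Theorem 1(b)**.

### 6.2 A criterion for the liquid phase

Add a constant to $u$ so that $\mathbb Ee^{u(z)}=1$. Define

$$
w_\lambda(y)=\mathbb Ee^{u(y+\sqrt{1-\lambda}\,z)},\qquad \mathcal I(\lambda)=\mathbb E\,(w_\lambda\ln w_\lambda)(\sqrt\lambda\,z),
$$

$$
\Psi(r)=\mathbb E\ln\cosh(r+\sqrt r\,z)-\frac r2,\qquad i(q)=\sup_{r\ge0}\Big[\frac{rq}2-\Psi(r)\Big].
$$

The quantity $r/2-\Psi(r)$ is the mutual information between a fair sign $s$ and $\sqrt r\,s+z$. So $i$ is convex and continuous on $[0,1]$, with $i(1)=\ln2$.

**Proposition 8.** *If $\gamma\mathcal I(q^p)\le i(q)$ for all $q\in[0,1]$, then $\mathcal P=\phi_{\rm liq}$.*

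*Proof.* Integrate (4) against the density $e^{u(g_{J+1})}$, and apply (3) at each level. Do the same for $\ell$, with the density $e^{sg_J-h_J/2}$. Since $\theta_j=\int_{\zeta_j}^{\zeta_{j+1}}x^{-2}dx$, we get

$$
\mathcal E(\lambda)\ge-\int\mathcal I(\lambda(x))\frac{dx}{x^2},\qquad \ell(h)\ge-\int\Psi(h(x))\frac{dx}{x^2}.
$$

Given $\varepsilon>0$, Dini's theorem provides $R$ such that the restriction $r\le R$ lowers $i$ by at most $\varepsilon$. Let $h(x)$ be the smallest restricted maximizer at $q(x)$. It is nondecreasing. With $\Theta=1/\zeta-1$, the two bounds give

$$
\mathcal P_\zeta\ge\phi_{\rm liq}-\varepsilon\Theta-R\Theta^2 .
$$

For small $\Theta$, Proposition 6 yields supercooled states with $\Phi-d-\Theta d\ge\phi_{\rm liq}-3\varepsilon\Theta$. On the other hand, (3) gives $\Phi-d\le\phi_{\rm liq}+o(1)$. Hence $d\le3\varepsilon+o(1)$ and $\Phi\ge\phi_{\rm liq}-3\varepsilon\Theta$.

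As $\varepsilon$ is arbitrary, $\phi_{\rm sc}\ge\phi_{\rm liq}$. Now apply Theorem 1(a). ∎

## 7 Hardcore potential

We prove Theorem 2. The hardcore constraint is the limit $\beta\to\infty$ of the step potential. The glass found here is of the frozen kind known from binary perceptrons [20,21].

### 7.1 The liquid survives until its entropy vanishes

The normalized Boltzmann factor is $a+b\mathbf 1_{y\le\delta}$, with $a,b>0$. The heat equation gives $\mathcal I'(\lambda)=\frac12\mathbb E[(w_\lambda')^2/w_\lambda]$. Completing the square,

$$
\sqrt{1-\lambda^2}\;\mathcal I'(\lambda)=\frac{b^2}{4\pi}\,e^{-\delta^2/(1+\lambda)}\;\mathbb E\,F\Big(\frac{\delta\sqrt{1-\lambda}}{1+\lambda}+\sqrt{\frac\lambda{1+\lambda}}\,z\Big),\qquad F=\frac1{a+b\mathcal N}.
$$

The function $F$ is decreasing, and $|F'(m-t)|\ge|F'(m+t)|$ for $m,t\ge0$. So the expectation increases when the nonnegative mean decreases, and also when the variance increases. As $\delta\ge0$, the right side increases with $\lambda$.

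Thus $\mathcal I$ is a convex function of $\arcsin\lambda$. For $p\ge3$ it follows that

$$
\frac{\mathcal I(q^p)}{\mathcal I(1)}\le\frac2\pi\arcsin(q^3)\le\frac{i(q)}{\ln2}.
$$

The last inequality is proved in Appendix B.

The entropy of the liquid is $\phi_{\rm liq}-\beta\phi_{\rm liq}'=\ln2-\gamma\mathcal I(1)$. Whenever it is nonnegative, Proposition 8 and Theorem 1(b) give $\lim\phi_0=\mathcal P=\phi_{\rm liq}$.

### 7.2 Glass phase and jamming

The entropy decreases with $\beta$, from $\ln2$ to $\ln2+\gamma\ln\mathcal N(\delta)$. It vanishes at a finite $\beta_K$ exactly when $\alpha>\alpha_{\rm j}$.

Let $\beta>\beta_K$. We have $Z_0(\beta)\le Z_0(\beta_K)^{\beta/\beta_K}$. Conversely, $\phi_0$ is convex in $\beta$, so in the limit it lies above the tangent to $\phi_{\rm liq}$ at $\beta_K$. That tangent passes through the origin. Therefore

$$
\lim\phi_0=\beta\,\phi_{\rm liq}(\beta_K)/\beta_K .
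$$

The same argument applies to $\phi$ at $\rho=0$. By Theorem 1(c), this value is also $\mathcal P$.

Finally, the expected least number of negative gaps, divided by $n$, is within $\ln2/\beta$ of $-\phi_0/\beta$. Its limit is zero for $\alpha\le\alpha_{\rm j}$, and is $-\phi_{\rm liq}'(\beta_K)>0$ otherwise. ∎

## 8 Conclusions

For Ising spins and bounded, piecewise continuous potentials on the random lattices considered here, Yoshino's functional is the exact free entropy of the supercooled states. The mechanism is Lemma 4: in a symmetric, self-averaging state, the magnetizations at the ends of a new interaction supply their own random signs.

One question remains open for general potentials with $\rho>0$. Inside the glass phase we have proved $\underline\lim\,\phi_0\ge\mathcal P$, but not equality. Balanced configurations with a hidden symmetry breaking might have a larger free entropy. Theorem 2 excludes this for the step potential with $p\ge3$ and $\delta\ge0$. Continuous spins, unbounded potentials and the jamming exponents of [4] are not treated here.

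## Appendix A: Proof of Lemma 2

**(a)** Marton's inequality [22] states the following. A law with relative entropy $D$ with respect to a product law on $k$ coordinates can be coupled to that product law so that at most $\sqrt{kD/2}$ coordinates differ on average.

Apply it to the law of $\omega$ given $\Omega$. We obtain a copy $\omega'$, independent of $\Omega$, that differs from $\omega$ in $o(n)$ coordinates on average. Stability gives the claim.

**(b)** Consider a coupling as in the definition of stability. Let $\Gamma$ be the set of coordinates where the copies differ, so that $H(\Gamma)=o(n)$.

Insert a third copy, drawn independently from the law of $\omega$ given $(\Gamma,\omega_{\Gamma^c})$. By the triangle inequality, we may assume that $\omega$ and $\omega'$ are conditionally independent given $\Gamma$ and their common values outside $\Gamma$. Since $\omega'$ has a product law,

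$$
I(\omega;\omega'_\Gamma\mid\Gamma)=I(\omega'_{\Gamma^c};\omega'_\Gamma\mid\Gamma)\le I(\omega';\Gamma)\le H(\Gamma).
$$

Hence $I(\omega;\Gamma,\omega'_\Gamma)=o(n)$.

Write $\mathcal O_s=(\mathcal O,\mathcal R_s)$. The coordinates of $\omega'$ contained in $\mathcal O_s'$ are determined by $(\mathcal O_s,\Gamma,\omega'_\Gamma)$. The finite-alphabet part of $\mathcal O_s'$ has entropy $o(n)$ given $\mathcal O_s$, by Fano's inequality. So $I(A;\mathcal O_s'\mid\mathcal O_s)=o(n)$, uniformly in $s$.

Put $Q(s)=\|m(s)\|^2$. For fixed $\epsilon$, Lemma 1 gives

$$
\|\mathbb E[A\mid\mathcal O_s,\mathcal O_s']-m(s)\|^2\le Q(s+\epsilon)-Q(s)+o(1).
$$

The same holds for the other copy, and $\|A-A'\|=o(1)$. Therefore

$$
\|m(s)-m'(s)\|^2\le C\,[Q(s+\epsilon)-Q(s)]+o(1).
$$

The bracket has integral at most $\epsilon$ in $s$. This proves the first claim.

For the second claim, choose $s\ge0$ to maximize $Q(s)-s/s_0$. Then $s\le s_0$, and

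$$
Q(s+\epsilon)-Q(s)\le\epsilon/s_0\qquad\text{for all }\epsilon>0. \tag{20}
$$

**(c)** The two rounded values can differ in only three cases: $U_a\ne U_a'$, or $|A_a-A_a'|>\epsilon$, or $A_a+U_a$ lies within $\epsilon$ of an integer. The last case has probability $2\epsilon$.

**(d)** For fixed arrays $\sigma,\sigma'$, put $Y_e=\min(1,|y_e(\sigma)-y_e(\sigma')|)$. For $L=O(n)$ candidates and any $c>0$,

$$
\mathbb E\exp\Big(c\sum_lY_{e_l}\Big)\le\exp\big(e^cL\operatorname{av}Y\big).
$$

There are at most $e^{Cn}$ pairs of arrays in the given alphabet. So for any random pair, even one that depends on the candidates,

$$
\mathbb E\sum_lY_{e_l}\le\frac{Cn+e^cL\,\mathbb E\operatorname{av}Y}c .
$$

For the two copies of $\sigma^j$, stability and (7) give $\mathbb E\operatorname{av}Y=o(1)$. Let $c\to\infty$, and note that only $o(n)$ candidates differ between the copies. ∎

## Appendix B: A bound on $i(q)$

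We show that $i(q)\ge\frac{2\ln2}\pi\arcsin(q^3)$ on $[0,1]$.

**The range $q\le0.8$.** By Jensen's inequality,

$$
2\Psi'(r)=1-e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt r\,z)\le1-e^{-r}.
$$

Taking $r=-\ln(1-q)$ gives

$$
i(q)\ge\tfrac12\big[q+(1-q)\ln(1-q)\big]=\sum_{k\ge2}\frac{q^k}{2k(k-1)} .
$$

Divide the right side by $q^3$. Its derivative is then at most $-\frac1{4q^2}+\frac1{20(1-q)}$, which is negative in this range. Meanwhile $\arcsin(q^3)/q^3$ increases. So it suffices to check $q=0.8$, where the two sides are $0.2390\ldots$ and $0.2371\ldots$.

**The range $q=1-\epsilon$, $0<\epsilon\le0.2$.** The binary entropy of $t$ is at most $2\ln2\sqrt{t(1-t)}$. Since $\mathbb E\operatorname{sech}(r+\sqrt r\,z)=e^{-r/2}$, this gives

$$
r/2-\Psi(r)\ge(1-e^{-r/2})\ln2 .
$$

Choosing $e^{-r/2}=\epsilon/\ln2$,

$$
\ln2-i(q)\le\epsilon\Big(1+\ln\frac{\ln2}\epsilon\Big)\le1.004\sqrt\epsilon .
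$$

The last step holds because the middle expression divided by $\sqrt\epsilon$ increases on $(0,0.2]$.

The Taylor lower bound of degree six for the cosine gives

$$
\cos\sqrt{5.2\epsilon}-(1-\epsilon)^3\ge0.4\epsilon-1.88\epsilon^2\ge0 .
$$

Hence

$$
\ln2-\frac{2\ln2}\pi\arcsin(q^3)=\frac{2\ln2}\pi\arccos(q^3)\ge\frac{2\ln2}\pi\sqrt{5.2\epsilon}\ge1.006\sqrt\epsilon .
$$

At $q=1$ both sides of the claimed inequality equal $\ln2$. ∎
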